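# On the Generalization Error of Stochastic Mirror Descent for Markovian Data: the Relaxation Time Suffices

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic mirror descent on linear predictors with quadratically bounded losses when the data come from a Markov chain. The guarantees of Telgarsky (2022) and of Nguyen, Ene and Nguyen (2023) scale with the total variation mixing time. The average of a fixed function is instead governed by the relaxation time $\tau$, which can equal $1$ while the mixing time exceeds the length of the run. We prove that the relaxation time also governs the algorithm. On a stationary chain, for every norm and every mirror map, the excess risk after $T$ steps is $\widetilde O(\sqrt{\tau/T})$ with high probability, even for nonsmooth losses, unbounded domains and polynomially tailed data. In the realizable case the rate is $\widetilde O(\tau/T)$. Both rates are optimal up to logarithms. The dimension enters only through logarithms, and not at all for Euclidean norms. The proof shows that the iterates move diffusively, and that a diffusive linear predictor decouples from the chain after polylogarithmically many relaxation times.

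## 1 Introduction

Stochastic mirror descent (SMD) is often run on a single dependent stream of data. Telgarsky [2] showed that on linear predictors it generalizes without projections or regularization, for a class of losses that includes the hinge, logistic and squared losses. Nguyen, Ene and Nguyen [1] sharpened these bounds. For Markovian data, both works obtain the rate $\widetilde O(\sqrt{\tau_{\rm mix}/T})$, where $\tau_{\rm mix}$ is the time the process needs to forget its past in total variation.

This requirement is much stronger than what concentration of averages needs, which is a spectral gap [9]. A walk on a suitable bounded-degree expander with vertex set of size about $2^d$ has relaxation time $1$ and mixing time of order $d$. If its states encode $d$-dimensional features, the mixing time brings a polynomial dependence on the dimension back into the bound.

The mixing time enters the existing proofs at one point. They replace the iterate $w_t$ by $w_{t-k}$ and argue that the sample at time $t$ is almost independent of $w_{t-k}$. A spectral gap gives something weaker: for each *fixed* predictor, the conditional expected loss is close to the risk from *most* states. The iterate is built from the states just visited, so the pair of iterate and state might always be exceptional. A union bound over predictors costs a factor of order $d$. For general convex losses the difficulty is real (Proposition 11).

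We show that it disappears for linear predictors, in every geometry and with no change to the algorithm. Let $\tau$ be the relaxation time and let $\Delta\le\sqrt d$ be the distance of the norm from a Euclidean norm. Our bounds depend on
$$\tilde\tau=O\big(\tau\,\log(2\Delta)\,\log^2(\Delta T/\delta)\big).$$

− In the realizable case, the risk is $O(\tilde\tau/T)$ (Theorem 3).

− In the non-realizable case, the excess risk is $O(\sqrt{\tilde\tau/T})$ (Theorem 5). For stochastic gradient descent this is $O(\sqrt{\tau/T}\log(T/\delta))$ in every dimension. The theorem also covers $p$-norm methods, exponentiated gradient and matrix exponentiated gradient.

− Scalar concentration alone cannot give these results. In the trace norm there are processes whose bounded scalar sums concentrate as in the IID case, but from which no algorithm learns (Proposition 12).

### 1.1 Related Work

The delayed-iterate argument goes back to ergodic mirror descent [3]; see also [4]. Later work on Markovian optimization treats adaptivity, finite sums and acceleration, with bounds in terms of mixing or hitting times [5, 6, 7]. Fort, Juditsky and Liang [8] prove in-expectation bounds for smooth problems on compact domains under a forgetting condition. That condition assumes that conditional gradients converge uniformly in the parameter. We derive the forgetting that we need from the spectral gap. To our knowledge, the rate $\widetilde O(\sqrt{\tau/T})$ was not known under a spectral gap alone even for stochastic gradient descent with the hinge loss.

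Our closest references are [1, 2], from which we take the setting and the induction that keeps the iterates bounded. Their bounds have fewer logarithms for IID data. Their mixing assumption also requires neither stationarity nor the Markov property, both of which we use.

Several ingredients have precedents. Sums of fixed scalar or matrix functions concentrate under a spectral gap [9, 10]. The factor $\log\Delta$ is familiar from nonlinear spectral gaps [11]. Earlier iterates serve as comparators in last-iterate analyses [12]. Lifting a Lipschitz function of an inner product to tensors is used in improper learning of halfspaces [13]. Our repeated squaring is in the spirit of the Cauchy–Schwarz argument of [14]. The new step is the decoupling theorem of Section 4, together with its use along the SMD trajectory.

## 2 Preliminaries

**Domain and norms.** The domain $\mathcal X\subseteq\mathbb R^d$ is closed and convex, and may be all of $\mathbb R^d$. The norm $\|\cdot\|$ is arbitrary, with dual $\|\cdot\|_*$. The mirror map $\psi$ is $1$-strongly convex on $\mathcal X$ and differentiable at the iterates, so $\mathbf D_\psi(v;w)\ge\frac12\|v-w\|^2$.

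Let $\Delta$ be such that some Euclidean norm $|\cdot|$ satisfies $\|u\|\le|u|\le\Delta\|u\|$. By John's theorem we can take $\Delta\le\sqrt d$. In the analysis we choose coordinates in which $|\cdot|$ is the standard norm. Then $|\xi|\le\|\xi\|_*$.

**Loss functions.** The loss $\ell(y,\hat y)\ge0$ is convex in $\hat y$, and $\ell'$ is a fixed choice of subgradient. All functions are assumed measurable. The next two conditions are from [2].

**Assumption 1.** The loss is $(C_1,C_2)$-quadratically-bounded: $|\ell'(y,\hat y)|\le C_1+C_2(|y|+|\hat y|)$, where $C_1,C_2\ge0$ are not both zero.

**Assumption 2.** The loss is $\rho$-self-bounding: $\ell'(y,\hat y)^2\le2\rho\,\ell(y,\hat y)$.

**Risk and Markovian data.** Let $(z_t)_{t\in\mathbb Z}$ be a stationary Markov chain on a standard Borel space, with kernel $P$ and invariant law $\pi$. It need not be reversible. Negative times are used only in the analysis. Write $\mathcal F_t=\sigma(z_s:s\le t)$ and $\Pi h=\pi h=\int h\,d\pi$.

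The algorithm observes $(x_t,y_t)=(x(z_t),y(z_t))$. We set
$$\ell_z(w)=\ell\big(y(z),\langle w,x(z)\rangle\big),\qquad \ell_t=\ell_{z_t},\qquad \mathcal R(w)=\mathbb E_{z\sim\pi}\,\ell_z(w).$$

**Assumption 3.** The integer $\tau\ge1$ satisfies $\|P^\tau-\Pi\|_{L^2(\pi)\to L^2(\pi)}\le\frac12$.

We call the least such $\tau$ the relaxation time. The assumption gives $\|P^s-\Pi\|\le2^{-\lfloor s/\tau\rfloor}$ for all $s$. A chain with absolute spectral gap $\gamma$ satisfies it with $\tau=\lceil1/\gamma\rceil$. So does any chain with $\sup_z\mathrm{TV}(P^\tau(z,\cdot),\pi)\le\frac1{16}$, by interpolation between $L^1$ and $L^\infty$.

---

**Algorithm 1** Stochastic Mirror Descent

Input $w_0$, step size $\eta$. For $t=0,\dots,T-1$:

$\qquad g_t=\ell'(y_t,\langle w_t,x_t\rangle)\,x_t$

$\qquad w_{t+1}=\arg\min_{w\in\mathcal X}\{\langle\eta g_t,w\rangle+\mathbf D_\psi(w;w_t)\}$

---

**Lemma 1** (Lemma 2 in [1]). *For every $v\in\mathcal X$,*
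$$\mathbf D_\psi(v;w_{t+1})-\mathbf D_\psi(v;w_t)\le\eta\big(\ell_t(v)-\ell_t(w_t)\big)+\tfrac{\eta^2}2\|g_t\|_*^2 .$$

**Other notations.** Fix a comparator $w_{\rm ref}\in\mathcal X$ of finite risk. Let
$$D_0=\mathbf D_\psi(w_{\rm ref};w_0),\quad \mathcal R^*=\inf_{\mathcal X}\mathcal R,\quad \mathcal E=\mathcal R(w_{\rm ref})-\mathcal R^*,\quad C_4=C_1+C_2(1+\|w_{\rm ref}\|).$$
Given $T\ge2$ and $\delta\in(0,1)$, define
$$\lambda=\lceil1+\ln\Delta\rceil,\qquad b=4\Big\lceil\ln\frac{16\Delta T}\delta\Big\rceil,\qquad k=12\lambda b\tau,\qquad \tilde\tau=kb.$$
These choices give
$$b\ge\max\{16,4\sqrt\lambda\},\qquad 3Te^{-b/2}\le1,\qquad(4T^2+2)e^{-b}\le\delta/T^2.\tag{1}$$
For a function $f(u,z)$, the operators $P$ and $\Pi$ act on $z$. The sum $\sum_{t<n}$ starts at $t=0$. The symbol $\lesssim$ hides absolute constants.

## 3 Generalization bounds of SMD for Markovian data

A *path* is a sequence $(u_t)_{t\in\mathbb Z}$ in $\mathbb R^d$ that vanishes outside $0\le t<T$. It is *adapted* if each $u_t$ is $\mathcal F_t$-measurable. It is *diffusive* if
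$$\max_t\|u_t\|\le1\qquad\text{and}\qquad\sum_{t\in\mathbb Z}\|u_t-u_{t-h}\|^2\le h\quad\text{for all }h\ge1 .$$
Such a path typically moves $O(\sqrt{h/T})$ in $h$ steps.

Put $v_t=w_t$ for $t\ge0$ and $v_t=w_{\rm ref}$ for $t<0$. For a deterministic radius $R>0$, consider the delayed and stopped trajectories
$$u^{n,j}_t=\frac{v_{t-j}-w_{\rm ref}}R\,\mathbf 1\{t<n\},\qquad1\le n\le T,\quad0\le j\le n .$$
They are adapted. Since $u^{n,n}=0$, at most $T^2$ of them are distinct. Define $\Phi_0=D_0$ and
$$\Phi_n=D_0+\eta\max_{0\le j\le n}\sum_{t<n}\big(\ell_t(v_{t-j})-\ell_t(w_t)\big)+\frac{\eta^2}2\sum_{t<n}\|g_t\|_*^2 .$$

**Lemma 2.** *If $\Phi_0,\dots,\Phi_{n-1}\le R^2/4$, then $u^{n,j}$ is diffusive for every $0\le j\le n$.*

*Proof.* Fix $0\le m<n$ and $h\ge1$. Summing Lemma 1 with $v=w_{\rm ref}$ gives
$$\|w_m-w_{\rm ref}\|^2\le2\Phi_m\le R^2/2.\tag{2}$$

For each integer $a$ with $-h\le a<m$, sum Lemma 1 with $v=v_a$ over $\max\{a,0\}\le t<\min\{a+h,m\}$. Add the resulting inequalities. The initial divergences total $hD_0$. Each $t\in[0,m)$ occurs once with each delay $t-a\in\{0,\dots,h-1\}$, and a delay larger than $m$ gives the same sum as delay $m$. Keeping only the final divergences with $a+h\le m$, we obtain
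$$\sum_{t=0}^m\|v_t-v_{t-h}\|^2\le2h\Phi_m\le hR^2/2.\tag{3}$$

For $j<n$, take $m=n-j-1$. Then $u^{n,j}$ is a time shift of $R^{-1}(v_t-w_{\rm ref})\mathbf 1\{t\le m\}$. By (3), the squared increments of lag $h$ at times $t\le m$ sum to at most $h/2$. By (2), each of the next $h$ is at most $1/2$. The later ones vanish. The bound on the norms also follows from (2). $\square$

To bound $\Phi_n$ in turn, we compare losses with risks along diffusive paths. We call
$$f(u,z)=\varphi_z\big(\langle u,\bar x(z)\rangle\big)$$
a *ridge function with envelope $H$* if $\|\bar x(z)\|_*\le1$ and $\varphi_z$ is $4$-periodic, with supremum norm and Lipschitz constant at most $H(z)$. A function on $[-1,1]$ with these bounds extends to such a $\varphi_z$ by reflection. We will therefore specify $\varphi_z$ only on $[-1,1]$.

### 3.1 Realizable case

**Theorem 3.** *There is an absolute constant $c$ with the following property. Suppose Assumptions 2 and 3 hold, and that $\|x(z)\|_*\le1$ and $\ell_z(w_{\rm ref})\le C_3$ for all $z$, where $C_3>0$. Then for $\eta\le1/(c\rho\tilde\tau)$, with probability at least $1-\delta$, for every $1\le n\le T$,*
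$$\frac1n\sum_{t<n}\mathcal R(w_t)+\frac{\mathbf D_\psi(w_{\rm ref};w_n)}{\eta n}\le\frac cn\Big(\frac{D_0}\eta+T\mathcal R(w_{\rm ref})+C_3\tilde\tau\Big).$$

With the largest step size and $\mathcal R(w_{\rm ref})\le\rho D_0/T$, the bound at $n=T$ is $O\big((\rho D_0+C_3)\tilde\tau/T\big)$. The proof uses the following lemma, which Appendix B derives from the decoupling theorem.

**Lemma 4.** *Let $f$ be a ridge function with envelope $1$ and let $u$ be an adapted path. With probability at least $1-\delta/T^2$ the following holds. If $u$ is diffusive, the sums*
$$\Sigma_1=\sum_{t<T}f(u_t,z_t)^2,\qquad\Sigma_2=\sum_{t<T}\Pi(f^2)(u_t)$$
*satisfy $\Sigma_1\lesssim\Sigma_2+\tilde\tau$ and $\Sigma_2\lesssim\Sigma_1+\tilde\tau$.*

*Proof of Theorem 3.* The function $\sqrt{\ell(y,\cdot)}$ is $\sqrt{\rho/2}$-Lipschitz, as one sees by differentiating $\sqrt{\ell+\epsilon}$ and letting $\epsilon\to0$. Let $U=2C_3+\rho R^2$, with $R$ chosen below. The choices
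$$\bar x=x,\qquad\varphi_z(s)=\sqrt{\ell\big(y,\langle w_{\rm ref},x\rangle+Rs\big)/U}$$
define a ridge function with envelope $1$. It satisfies $Uf(u,z)^2=\ell_z(w_{\rm ref}+Ru)$ for $\|u\|\le1$. We work on the event, of probability at least $1-\delta$, on which Lemma 4 holds for every $u^{n,j}$. Put
$$K=D_0/\eta+T\mathcal R(w_{\rm ref})+U\tilde\tau .$$

The zero path gives $\sum_{t<T}\ell_t(w_{\rm ref})\lesssim K$. For $\eta\le1/(2\rho)$, Assumption 2 gives $\frac{\eta^2}2\|g_t\|_*^2\le\frac\eta2\ell_t(w_t)$. Hence by Lemma 1,
$$\frac{\mathbf D_\psi(w_{\rm ref};w_n)}\eta+\frac12\sum_{t<n}\ell_t(w_t)\le\frac{D_0}\eta+\sum_{t<n}\ell_t(w_{\rm ref})\lesssim K.\tag{4}$$

Suppose $\Phi_0,\dots,\Phi_{n-1}\le R^2/4$. By Lemma 2, all the paths $u^{n,j}$ are diffusive. Lemma 4 for $u^{n,0}$, together with (4), gives
$$\sum_{t<n}\mathcal R(w_t)\lesssim K.\tag{5}$$
The total risk along $w_{\rm ref}+Ru^{n,j}$ is at most $\sum_{t<n}\mathcal R(w_t)+T\mathcal R(w_{\rm ref})$. So Lemma 4 for $u^{n,j}$ gives $\sum_{t<n}\ell_t(v_{t-j})\lesssim K$. The gradient term of $\Phi_n$ is absorbed by $-\eta\sum_{t<n}\ell_t(w_t)$. Therefore, for an absolute constant $c_1\ge1$,
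$$\Phi_n\le c_1\big(D_0+\eta T\mathcal R(w_{\rm ref})+\eta C_3\tilde\tau\big)+c_1\eta\rho\tilde\tau R^2 .$$

Choose $R^2=8c_1\big(D_0+\eta T\mathcal R(w_{\rm ref})+\eta C_3\tilde\tau\big)$ and $c\ge8c_1$. Then $\Phi_n\le R^2/4$, and the base case $\Phi_0\le R^2/4$ holds as well. By induction, (5) holds for every $n$. With these choices $K\lesssim D_0/\eta+T\mathcal R(w_{\rm ref})+C_3\tilde\tau$, so (4) and (5) give the theorem for $c$ large enough. $\square$

### 3.2 Non-realizable case

Let $Q(z)=\max\{1,\|x(z)\|_*^2,y(z)^2\}$.

**Theorem 5.** *Suppose Assumptions 1 and 3 hold. Let $M<\infty$ satisfy*
$$M\ge\sup_zQ(z)^2\qquad\text{or}\qquad M\ge\pi(Q^2)+2\sqrt{\frac{\tau\operatorname{Var}_\pi(Q^2)}{T\delta}},$$
*and put $S=\sqrt{M\tilde\tau T}$. If $400\,\eta C_2S\le1$, then with probability at least $1-3\delta$, for every $1\le n\le T$,*
$$\frac1n\sum_{t<n}\big(\mathcal R(w_t)-\mathcal R^*\big)+\frac{\mathbf D_\psi(w_{\rm ref};w_n)}{\eta n}\le\frac{R^2}{4\eta n},$$
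*where $R^2=\max\{8(D_0+\eta T\mathcal E),\,(400\,\eta C_4S)^2\}$.*

*Remark 6.* For $\eta=1/(400C_4S)$, the average of the iterates has excess risk at most
$$2\mathcal E+100\,C_4(1+8D_0)\sqrt{M\tilde\tau/T}.$$
The dependence on $\tau\le T$ in Theorems 3 and 5 is optimal up to logarithms, by the reduction of [3]. A chain that redraws its state from $\pi$ with probability $1/\tau$, and otherwise stays put, satisfies Assumption 3. It shows at most $1+T/\tau$ independent samples on average, so the IID lower bounds for linear predictors [16] apply with that sample size.

*Remark 7.* Both theorems extend to warm starts. If $z_0$ has density $p$ with respect to $\pi$, Cauchy–Schwarz turns a failure probability $\delta'$ into at most $\|p\|_{L^2(\pi)}\sqrt{\delta'}$.

The next lemma is the additive counterpart of Lemma 4. It is also proved in Appendix B.

**Lemma 8.** *Let $f$ be a ridge function whose envelope satisfies $H\le\sqrt T$ and $\pi(H^2)\le1$, and let $u$ be an adapted path. With probability at least $1-\delta/T^2$ the following holds. If $u$ is diffusive and*
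$$\sum_{t<T}H(z_t)^2\le T,\qquad\sum_{t<T}P^k(H^2)(z_{t-k})\le T,\tag{6}$$
*then $\big|\sum_{t<T}\big(f(u_t,z_t)-\Pi f(u_t)\big)\big|\le11\sqrt{\tilde\tau T}$.*

*Proof of Theorem 5.* Assumption 3 gives $\operatorname{Var}\big(\sum_{t<T}h(z_t)\big)\le4\tau T\operatorname{Var}_\pi(h)$ for every $h\in L^2(\pi)$. Moreover, $P^k$ preserves means and does not increase variances. By Chebyshev's inequality, with probability at least $1-2\delta$,
$$\sum_{t<T}Q(z_t)^2\le MT,\qquad\sum_{t<T}P^k(Q^2)(z_{t-k})\le MT.\tag{7}$$
If $M\ge\sup Q^2$, then (7) always holds.

Let $G=C_4+C_2R$ and $\bar x=x/\sqrt Q$. For $|s|\le1$ set
$$\varphi_z(s)=\mathbf 1\{Q^2\le MT\}\,\frac{\ell\big(y,\langle w_{\rm ref},x\rangle+R\sqrt Q\,s\big)-\ell_z(w_{\rm ref})}{GR\sqrt M}.$$
On this range Assumption 1 gives $|\ell'|\le G\sqrt Q$. We obtain a ridge function with envelope $H=\mathbf 1\{Q^2\le MT\}\,Q/\sqrt M$, which meets the requirements of Lemma 8. We work on the event, of probability at least $1-3\delta$, on which (7) holds and Lemma 8 holds for every $u^{n,j}$.

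By (7), condition (6) holds and no sample is truncated. The truncation changes each difference of risks by at most
$$GR\,\pi\big(Q\,\mathbf 1\{Q^2>MT\}\big)\le GR\sqrt{M/T}.$$
Consequently, whenever $u^{n,j}$ is diffusive,
$$\Big|\sum_{t<n}\big(\ell_t(v_{t-j})-\ell_t(w_{\rm ref})-\mathcal R(v_{t-j})+\mathcal R(w_{\rm ref})\big)\Big|\le12\,GRS.\tag{8}$$

We show by induction that $\Phi_n\le R^2/4$. This is clear for $n=0$. Suppose it holds for all indices below $n$. By Lemma 2, (8) holds for every $j$. The risks telescope:
$$\sum_{t<n}\big(\mathcal R(v_{t-j})-\mathcal R(w_t)\big)=\sum_{t=n-j}^{n-1}\big(\mathcal R(w_{\rm ref})-\mathcal R(w_t)\big)\le T\mathcal E .$$
For $t<n$ we have $\|w_t-w_{\rm ref}\|\le R$, and so $\|g_t\|_*\le GQ(z_t)$. Using (7), and (8) with delays $j$ and $0$, we get
$$\Phi_n\le D_0+\eta T\mathcal E+24\,\eta GRS+\tfrac12(\eta GS)^2 .$$
The conditions on $\eta$ and $R$ give $\eta GS\le R/200$. The last two terms thus sum to at most $R^2/8$, and so do the first two. This completes the induction.

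Finally, Lemma 1 with $v=w_{\rm ref}$ and (8) with $j=0$ give
$$\mathbf D_\psi(w_{\rm ref};w_n)+\eta\sum_{t<n}\big(\mathcal R(w_t)-\mathcal R^*\big)\le D_0+\eta T\mathcal E+\frac{R^2}8\le\frac{R^2}4.\qquad\square$$

## 4 Decoupling a diffusive path from the chain

Let $\mathcal W(B,N)$ be the class of real functions of the form
$$\Gamma(u,z)=\int e^{i\langle u,\xi\rangle}\,\mu_z(d\xi).$$
Here $\mu_z$ is a complex measure, depending measurably on $z$, with support in $\{\|\xi\|_*\le B\}$ and total variation at most $N$. A ridge function with envelope $1$ is within $4/B$ of a member of $\mathcal W(B,3)$ (Lemma 14). This is the only place where the linearity of the predictor is essential.

**Theorem 9.** *Suppose Assumption 3 holds. For each $B>0$ let $\Gamma_B\in\mathcal W(B,e^b)$, and let $u$ be an adapted path. With probability at least $1-4T^2e^{-b}$ the following holds. If $u$ is diffusive, there are $B_0,\dots,B_{T-1}>0$ with $\sum_{t<T}B_t^{-2}\le12k$ such that*
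$$\big|(P^k-\Pi)\Gamma_{B_t}(u_{t-k},z_{t-k})\big|\le3e^{-b/2}\qquad\text{for all }0\le t<T.$$

The idea is to bound the bias at the current predictor by a nonnegative function evaluated at an older predictor. That function has a very small stationary mean and belongs to a class of the same kind. It remains to control its own bias, which is the same problem on a longer time scale. We repeat until the older predictor is deterministic. The next lemma is one step of this recursion.

**Lemma 10.** *Let $\beta\ge1$ be an integer and $\Gamma\in\mathcal W(B,e^\beta)$. Put $\Psi=(P^{12\lambda\beta\tau}-\Pi)\Gamma$. There is a nonnegative $\Gamma^+\in\mathcal W(2B,e^{14\lambda\beta})$ such that*

1. *$\Pi\Gamma^+(u')\le e^{-2\beta}$ for every $u'$;*
2. *$|\Psi(u,z)|\le e^{-\beta}+\sqrt{\Gamma^+(u',z)}$ for every $z$, whenever $B\|u-u'\|\le\beta$.*

*Proof.* We have $\Psi\in\mathcal W(B,2e^\beta)$. Let $\mu_z$ and $\nu_z$ be the measures of $\Gamma$ and $\Psi$. For $0\le l\le7\beta$ define
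$$\Psi_l(u',z)=\int(\xi/B)^{\otimes l}e^{i\langle u',\xi\rangle}\,\nu_z(d\xi),\qquad a_l=\frac{(\Delta\beta)^l}{l!},\qquad a=\sum_{l=0}^{7\beta}a_l\le\Delta^{7\beta}e^\beta .$$
Writing $|\cdot|$ also for the Hilbert–Schmidt norm of a tensor, let
$$\Gamma^+=a\sum_{l=0}^{7\beta}a_l|\Psi_l|^2 .$$

We have
$$|\Psi_l(u',z)|^2=\iint\Big(\frac{\xi\cdot\xi'}{B^2}\Big)^le^{i\langle u',\xi-\xi'\rangle}\,\nu_z(d\xi)\,\overline{\nu_z}(d\xi').$$
On the support, $|\xi\cdot\xi'|\le B^2$ and $\|\xi-\xi'\|_*\le2B$. Hence $\Gamma^+\in\mathcal W(2B,4a^2e^{2\beta})$, and
$$4a^2e^{2\beta}\le4\Delta^{14\beta}e^{4\beta}\le e^{14\lambda\beta}.$$

For the first claim, fix $u'$. The tensor $\Psi_l(u',\cdot)$ is the image under $P^{12\lambda\beta\tau}-\Pi$ of
$$z\mapsto\int(\xi/B)^{\otimes l}e^{i\langle u',\xi\rangle}\mu_z(d\xi),$$
whose norm is at most $e^\beta$. Applying Assumption 3 to the real and imaginary part of each entry gives $\Pi|\Psi_l|^2(u')\le4^{-12\lambda\beta}e^{2\beta}$. Since $4^{12}\ge e^{16}$,
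$$\Pi\Gamma^+(u')\le e^{14\lambda\beta}e^{-16\lambda\beta}\le e^{-2\beta}.$$

For the second claim, let $v=u-u'$, so that $|\langle v,\xi\rangle|\le\beta$ on the support of $\nu_z$. In the formula
$$\Psi(u,z)=\int e^{i\langle v,\xi\rangle}e^{i\langle u',\xi\rangle}\nu_z(d\xi),$$
expand the first factor to degree $7\beta$. The remainder contributes at most
$$2e^\beta\sum_{l>7\beta}\frac{\beta^l}{l!}\le2e^\beta\,2^{-7\beta}e^{2\beta}\le e^{-\beta}.$$
The term of degree $l$ is $\frac{i^l}{l!}\big\langle(Bv)^{\otimes l},\Psi_l(u',z)\big\rangle$. Since $|Bv|\le\Delta\beta$, its modulus is at most $a_l|\Psi_l(u',z)|$. By Cauchy–Schwarz, $\sum_la_l|\Psi_l|\le\sqrt{\Gamma^+}$. $\square$

*Proof of Theorem 9.* Let $q=16\lambda$. For $0\le t<T$ and $j\ge0$ set
$$b_j=q^jb,\qquad k_j=q^jk=12\lambda b_j\tau,\qquad t_j=t-(k_0+\dots+k_j).$$

**Step 1: a fixed time and bandwidth.** Fix $t$ and $B$. We claim that, outside an event of probability $2e^{-b}$, the condition
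$$2^jB\,\|u_{t_j}-u_{t_{j+1}}\|\le b_j\quad\text{for all }j\ge0\tag{9}$$
implies $|(P^k-\Pi)\Gamma_B(u_{t-k},z_{t-k})|\le3e^{-b/2}$.

Let $\Gamma^{(0)}=\Gamma_B$, and obtain $\Gamma^{(j+1)}=(\Gamma^{(j)})^+$ from Lemma 10 with $\beta=b_j$. Since $14\lambda b_j\le b_{j+1}$, we have $\Gamma^{(j)}\in\mathcal W(2^jB,e^{b_j})$ for all $j$. Define
$$X_j=\big|(P^{k_j}-\Pi)\Gamma^{(j)}(u_{t_j},z_{t_j})\big|,\qquad Y_j=\Gamma^{(j+1)}(u_{t_{j+1}},z_{t_j})\ge0 .$$
Our goal is to bound $X_0$. Under (9), the second part of Lemma 10 gives
$$X_j\le e^{-b_j}+\sqrt{Y_j}.\tag{10}$$

The point $u_{t_{j+1}}$ is $\mathcal F_{t_{j+1}}$-measurable, and $t_j-t_{j+1}=k_{j+1}$. Whether or not (9) holds, the Markov property and the first part of Lemma 10 therefore give
$$\mathbb E[Y_j\mid\mathcal F_{t_{j+1}}]=P^{k_{j+1}}\Gamma^{(j+1)}(u_{t_{j+1}},z_{t_{j+1}})\le e^{-2b_j}+X_{j+1}.$$
Let $J\ge0$ be the least index with $t_{J+1}<0$. Then $u_{t_{J+1}}=0$, so $\mathbb EY_J\le e^{-2b_J}$ by stationarity.

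Apply Markov's inequality to $Y_J$, and conditionally on $\mathcal F_{t_{j+1}}$ to each $Y_j$ with $j<J$. Outside an event of probability $\sum_je^{-b_j}\le2e^{-b}$,
$$Y_J\le e^{-b_J},\qquad Y_j\le e^{b_j}\big(e^{-2b_j}+X_{j+1}\big)\quad(0\le j<J).\tag{11}$$

Assume (9) and (11). We show by downward induction that $X_j\le3e^{-b_j/2}$. For $j=J$ this follows from (10) and (11). If it holds for $j+1$, then $X_{j+1}\le3e^{-2b_j}$ because $q\ge4$. Thus $Y_j\le4e^{-b_j}$, and (10) gives the bound for $j$. The case $j=0$ proves the claim.

**Step 2: choosing the bandwidths.** Apply Step 1 to every $t$ and every $B=\sqrt{T/k}\,/A$ with $A\in\{1,\dots,2T\}$. The total failure probability is at most $4T^2e^{-b}$.

Suppose $u$ is diffusive, and define $A_t\ge1$ by
$$A_t^2=1+\sum_{j\ge0}4^{-j}\,\frac T{k_{j+1}}\,\|u_{t_j}-u_{t_{j+1}}\|^2 .$$
The diffusive property at the lags $k_{j+1}$ gives $\sum_{t<T}A_t^2\le T+T\sum_j4^{-j}\le3T$. In particular $\lceil A_t\rceil\le2T$, so $B_t=\sqrt{T/k}\,/\lceil A_t\rceil$ is one of the bandwidths considered. Moreover,
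$$\sum_{t<T}B_t^{-2}\le\frac kT\sum_{t<T}4A_t^2\le12k .$$
Finally, the definition of $A_t$ gives $\|u_{t_j}-u_{t_{j+1}}\|\le2^jA_t\sqrt{k_{j+1}/T}$. Since $4\le\sqrt q\le b$ by (1),
$$2^jB_t\|u_{t_j}-u_{t_{j+1}}\|\le4^jq^{(j+1)/2}\le q^j\sqrt q\le b_j .$$
So (9) holds with $B=B_t$, which proves the theorem. $\square$

## 5 Limits of simpler arguments

We first show that Theorem 5 fails for general convex losses. The example adapts the loss of [18].

**Proposition 11.** *For every $T$ there are a stationary reversible chain with $\tau=1$ and convex $2$-Lipschitz losses on a Euclidean space with the following property. Stochastic gradient descent, started at a minimizer of the risk, has $\mathcal R(w_t)-\mathcal R^*\ge\eta\sqrt t/2$ for every $\eta>0$ and $t\le T$.*

*Proof.* Take the walk on an $18$-regular non-bipartite Ramanujan graph with $d\ge4\cdot19^T$ vertices [17]. It has $\|P-\Pi\|\le2\sqrt{17}/18<1/2$. Let $E_z$ be the projection of $\mathbb R^d$ onto the coordinates at graph distance more than $T$ from $z$. Let
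$$\ell_z(w)=|E_zw|-\langle w,e_z\rangle,$$
with subgradient $-e_z$ when $E_zw=0$.

Each coordinate is kept by $E_z$ with probability at least $3/4$ under $\pi$. By Jensen's inequality, $\mathcal R(w)\ge\frac34|w|-|w|/\sqrt d\ge\frac12|w|$, so $w_0=0$ is a minimizer. Any two visited vertices are within distance $T$. By induction, $E_{z_t}w_t=0$ and $w_t=\eta\sum_{s<t}e_{z_s}$. This vector has norm at least $\eta\sqrt t$. $\square$

Next we show that Theorem 5 cannot be deduced from concentration of scalar sums, for instance by covering or PAC-Bayes arguments. Let the domain be the positive semidefinite matrices of trace $1$, with the trace norm. The features are symmetric matrices of operator norm at most $1$. The loss is the hinge loss, which equals $1-\langle W,x\rangle$ on this domain. Theorem 5 applies here to matrix exponentiated gradient, with polylogarithmic dependence on the matrix size.

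**Proposition 12.** *For every $T$ there is a finite family of stationary processes, with matrices of size $O(T^4)$, with the following two properties. Each process, with $\pi$ its marginal law, satisfies*
$$\mathbb E\exp\Big(\sum_{t<T}h_t(z_t)\Big)\le17\prod_{t<T}\pi(e^{h_t})\qquad\text{whenever }\pi h_t=0\text{ and }|h_t|\le1 .$$
*Every learner given $T$ samples has expected excess risk at least $1/8$ on one of the processes.*

*Proof.* Let $d$ be a multiple of $4$. A state consists of a uniformly random matching with $d/4$ edges on $\{1,\dots,d\}$, and a sign $s_{ij}$ on each edge. Under $\pi_\circ$ the signs are uniform. Under $\pi_\theta$, for $\theta\in\{\pm1\}^d$, they are $s_{ij}=\theta_i\theta_j$. The family consists of the IID processes with laws $\pi_\theta$ and their uniform mixture, whose marginal is $\pi_\circ$.

We use the hidden matching theorem of [19]. There is an absolute $\gamma>0$ such that, if $\epsilon\in(0,1]$, $1\le r\le\gamma\epsilon\sqrt d$ and $\Theta\subseteq\{\pm1\}^d$ has size at least $2^{d-r}$, then the average of $\pi_\theta$ over $\Theta$ is within $\epsilon$ of $\pi_\circ$ in $\ell_1$ distance.

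Take $r=3T$, $\epsilon=1/T$ and $d=O(T^4)$ large enough. For each $t$, fewer than an $8^{-T}$ fraction of the $\theta$ then satisfy $\pi_\theta(e^{h_t})>\pi_\circ(e^{h_t})+e/T$. Since $\pi_\circ(e^{h_t})\ge1$, the mixture satisfies
$$\mathbb E_\theta\prod_t\pi_\theta(e^{h_t})\le e^e\prod_t\pi_\circ(e^{h_t})+T8^{-T}e^T\le17\prod_t\pi_\circ(e^{h_t}).$$
For the IID processes the inequality is immediate.

Add a coordinate $0$ and use the feature
$$x=\tfrac14e_0e_0^\top+\sum_{\text{edges }ij}s_{ij}\big(e_ie_j^\top+e_je_i^\top\big).$$
Under $\pi_\circ$, the excess risk of $W$ is $(1-W_{00})/4$. Under $\pi_\theta$, the sum over edges has mean $(\theta\theta^\top-I)/(2(d-1))$. Its top eigenvalue is $1/2$, so the excess risk is at least $W_{00}/4$. The expected excess risk on the mixture and the average of those on the IID processes therefore add up to at least $1/4$. $\square$

## 6 Conclusion

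For SMD on linear predictors, the relaxation time replaces the mixing time in both the realizable and the non-realizable rates, for every mirror map. The analysis needs a stationary or warm start, and the step size uses an upper bound on $\tau$. It does not cover repeated passes over a stored trajectory, because the iterates are then no longer adapted to the chain. We do not know which logarithmic factors are necessary. Removing the dependence on $\Delta$ for all mirror maps appears to be related to nonlinear spectral gaps in uniformly smooth spaces [20].

## A Concentration Inequalities

**Lemma 13.** *Suppose each $Z_t$ is $\mathcal F_t$-measurable and $\mathbb E[e^{Z_t}\mid\mathcal F_{t-k}]\le1$. Then $\sum_{t<T}Z_t\le\tilde\tau$ with probability at least $1-e^{-b}$.*

*Proof.* Let $S_r$ be the sum of $Z_t$ over $t\equiv r\pmod k$. Successive conditioning gives $\mathbb Ee^{S_r}\le1$. By convexity, $\mathbb E\exp\big(\frac1k\sum_rS_r\big)\le1$. Apply Markov's inequality and recall that $\tilde\tau=kb$. $\square$

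We use the lemma in two standard cases.

(a) If $Y_t\in[0,1]$ and $\bar Y_t=\mathbb E[Y_t\mid\mathcal F_{t-k}]$, it applies to $Y_t-2\bar Y_t$ and to $\bar Y_t/2-Y_t$. Indeed, $e^s\le1+2s$ and $e^{-s}\le1-s/2$ on $[0,1]$.

(b) If $\zeta_t$ is bounded and $\mathbb E[\zeta_t\mid\mathcal F_{t-k}]=0$, it applies for every real $\theta$ to
$$\theta\zeta_t-\tfrac{\theta^2}2\big(\zeta_t^2+\mathbb E[\zeta_t^2\mid\mathcal F_{t-k}]\big).$$
This follows from $e^{s-s^2/2}\le1+s+s^2/2$, as in [15].

## B Missing Proofs

**Lemma 14.** *For every ridge function $f$ with bounded envelope $H$ and every $B>0$, there is $f_B\in\mathcal W(B,3\sup H)$ with $|f(u,z)-f_B(u,z)|\le4H(z)/B$ for all $u$ and $z$.*

*Proof.* Write $\varphi_z(s)=\sum_nc_n(z)e^{i\omega_ns}$, where $\omega_n$ are the frequencies of period $4$. They satisfy $\sum_{n\ne0}\omega_n^{-2}=4/3$. Parseval's identity for $\varphi_z'$ gives $\sum_n\omega_n^2|c_n|^2\le H^2$, and $|c_0|\le H$. By Cauchy–Schwarz, $\sum_n|c_n|\le3H$.

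Let $V$ have the Jackson density, proportional to $(\sin(s/4)/s)^4$. Its characteristic function $\chi$ vanishes outside $[-1,1]$, and $\mathbb EV^2=12$. Set
$$f_B(u,z)=\mathbb E\,\varphi_z\big(\langle u,\bar x(z)\rangle+V/B\big)=\sum_{|\omega_n|\le B}c_n(z)\,\chi(\omega_n/B)\,e^{i\langle u,\omega_n\bar x(z)\rangle}.$$
The second expression shows that $f_B\in\mathcal W(B,3\sup H)$. The first shows that the error is at most $H\,\mathbb E|V|/B\le4H/B$. $\square$

*Proof of Lemma 4.* Write $X\approx Y$ if $X\lesssim Y+\tilde\tau$ and $Y\lesssim X+\tilde\tau$. All sums are over $0\le t<T$.

Let $\Gamma_B=(f_{B/2})^2$. Convolving the measure of $f_{B/2}$ with itself shows that $\Gamma_B\in\mathcal W(B,9)$. By Lemma 14,
$$f^2\le2\Gamma_B+128B^{-2},\qquad\Gamma_B\le2f^2+128B^{-2}.\tag{12}$$
Apply Theorem 9 to this family, and apply both parts of case (a) to $Y_t=f(u_{t-k},z_t)^2$. By (1), all the conclusions hold with probability at least $1-\delta/T^2$. On this event, if $u$ is diffusive,
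$$\begin{aligned}
\Sigma_1&\approx\sum f(u_{t-k},z_t)^2\approx\sum P^k(f^2)(u_{t-k},z_{t-k})\approx\sum P^k\Gamma_{B_t}(u_{t-k},z_{t-k})\\
&\approx\sum\Pi\Gamma_{B_t}(u_{t-k})\approx\sum\Pi(f^2)(u_{t-k})\approx\Sigma_2 .
\end{aligned}$$
The first and last steps use that $f$ is $1$-Lipschitz in $u$ and that $\sum\|u_t-u_{t-k}\|^2\le k$. The second is case (a). The third and fifth use (12) and $\sum B_t^{-2}\le12k$. The fourth is Theorem 9, since $3Te^{-b/2}\le1$. $\square$

*Proof of Lemma 8.* Let $\tilde f=f-\Pi f$ and $\zeta_t=f(u_{t-k},z_t)-P^kf(u_{t-k},z_{t-k})$. Then
$$\sum_{t<T}\tilde f(u_t,z_t)=\sum_{t<T}\big(\tilde f(u_t,z_t)-\tilde f(u_{t-k},z_t)\big)+\sum_{t<T}\zeta_t+\sum_{t<T}(P^k-\Pi)f(u_{t-k},z_{t-k}).$$
Apply Theorem 9 to $\Gamma_B=f_B$, which is allowed because $3\sqrt T\le e^b$. Apply case (b) to $\zeta_t$ with $\theta=\pm\sqrt{2\tilde\tau/(5T)}$. By (1), all the conclusions hold with probability at least $1-\delta/T^2$. Work on this event, and assume that $u$ is diffusive and that (6) holds.

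By Cauchy–Schwarz, the first sum has absolute value at most
$$\sum_{t<T}\big(H(z_t)+\pi H\big)\|u_t-u_{t-k}\|\le2\sqrt{kT}.$$

For the second sum, we have
$$\zeta_t^2+\mathbb E[\zeta_t^2\mid\mathcal F_{t-k}]\le2H(z_t)^2+3P^k(H^2)(z_{t-k}).$$
These terms total at most $5T$ by (6). Hence
$$\Big|\sum_{t<T}\zeta_t\Big|\le\frac{5|\theta|T}2+\frac{\tilde\tau}{|\theta|}=\sqrt{10\tilde\tau T}.$$

For the third sum, Lemma 14, Theorem 9 and Cauchy–Schwarz bound the absolute value by
$$3Te^{-b/2}+\sum_{t<T}\frac4{B_t}\big(P^kH(z_{t-k})+\pi H\big)\le1+8\sqrt{12kT}\le29\sqrt{kT}.$$

The three bounds add up to at most $31\sqrt{kT}+\sqrt{10\tilde\tau T}$. Since $k\le\tilde\tau/16$, this is at most $11\sqrt{\tilde\tau T}$. $\square$
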